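\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\bz}{\mathbf z}
\newcommand{\bx}{\mathbf x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Linear Rates for Resolvent Splitting with Minimal Lifting\\ when Only the Sum is Strongly Monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
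\maketitle

\begin{abstract}
We study the Malitsky--Tam algorithm for a sum of $n$ maximally monotone operators. Simi and Tam proved linear convergence when the first $n-1$ operators are Lipschitz and either all of these, or the last operator, are strongly monotone. We prove linear convergence when any $n-1$ operators are $L$-Lipschitz and only the sum is $\mu$-strongly monotone. For every $n\geq3$ and all values of the parameters, we determine the distance of the worst-case one-step factor from one up to absolute constants, both in our setting and in theirs. For small $\mu/L$, the best choice of stepsize and relaxation gives iteration complexity $\Theta(n^2(L/\mu)\log(1/\varepsilon))$. The main tool is a Glaeser-type inequality for monotone Lipschitz operators, which takes the place of cocoercivity. It also yields linear rates for the product-space Douglas--Rachford algorithm and for a primal-dual algorithm.
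\end{abstract}

\section{Introduction}
Given maximally monotone operators $A_1,\dots,A_n$ on a real Hilbert space $\HH$, we are concerned with the problem
\begin{equation}\label{problem}
\text{find }x\in\HH\text{ such that }0\in A(x),\qquad A:=A_1+\dots+A_n.
\end{equation}
The sum $A$ can be strongly monotone although no summand is, as in the following situation.

\begin{example}\label{ex:pd}
Let $C\colon\HH_1\to\HH_2$ be a bounded linear map between real Hilbert spaces, and let $f_i$ and $g_i$ be proper lsc convex functions on $\HH_1$ and $\HH_2$. The minimization of $\sum_{i=2}^nf_i(u)+(g_2\Box\cdots\Box g_n)(Cu)$, where $\Box$ is infimal convolution, is associated with the saddle function
\begin{equation}\label{saddle}
\sum_{i=2}^nf_i(u)+\ip{Cu}{v}-\sum_{i=2}^ng_i^*(v).
\end{equation}
This leads to \eqref{problem} with $A_1(u,v)=(C^*v,-Cu)$ and $A_i=\partial f_i\times\partial g_i^*$ for $i\geq2$. If the $f_i$ are least squares terms for small blocks of data, then $\sum_if_i$ may be strongly convex while no $f_i$ is.
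\end{example}

The \emph{resolvent splitting with minimal lifting} of Malitsky and Tam~\cite{MT} solves \eqref{problem} using the resolvents $J_{A_i}=(\Id+A_i)^{-1}$. For $\gamma\in(0,1)$, it is the iteration $\bz^{k+1}=T(\bz^k)$ on $\HH^{n-1}$, where
\begin{equation}\label{T}
T(\bz)=\bz+\gamma\begin{pmatrix}x_2-x_1\\ \vdots\\ x_n-x_{n-1}\end{pmatrix},\qquad
\left\{\begin{aligned}
x_1&=J_{A_1}(z_1),\\
x_i&=J_{A_i}(z_i+x_{i-1}-z_{i-1})\quad(1<i<n),\\
x_n&=J_{A_n}(x_1+x_{n-1}-z_{n-1}).
\end{aligned}\right.
\end{equation}
We call $\bx=(x_1,\dots,x_n)$ the \emph{shadow} of $\bz$. Using a \emph{stepsize} $t>0$ means replacing each $A_i$ by $tA_i$. Simi and Tam \cite[Theorem~3.6]{ST} proved linear convergence, by showing that $T$ is a contraction, in two settings:
\begin{enumerate}[(a)]
\item $A_1,\dots,A_{n-1}$ are $L$-Lipschitz and $A_n$ is $\mu$-strongly monotone;
\item $A_1,\dots,A_{n-1}$ are $L$-Lipschitz and $\mu$-strongly monotone.
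\end{enumerate}
The constants built in \cite[Lemma~3.3]{ST} satisfy $\epsilon_{i+1}-1\leq(\epsilon_i-1)/2$. As a result, for fixed $L$ and $\mu$, their contraction factor is within $O(2^{-n})$ of one. They leave tight rates as a direction for further research. Atenas, Simi and Tam~\cite{AST} later allowed variable stepsizes. Optimal relaxation for normal cones of subspaces is studied in~\cite{AL}, and contraction factors of particular splittings are computed numerically in~\cite{BB}. Weak and strong convergence results for operators whose individual moduli of monotonicity have a positive sum appear in~\cite{ADT}.

More is known for $n=2$, where \eqref{T} is the relaxed Douglas--Rachford algorithm. Linear rates under Lipschitz continuity are proved in \cite{MV,DP}, and exact factors in \cite{G,RTBG}. These results rely on the moduli of the individual operators. Abbaszadehpeivasti and Zamani \cite[Theorem~3 and Proposition~2]{AZ} assume only restricted strong monotonicity of the sum, but need one operator to be cocoercive. Their factor differs from one by order $\mu^2$.

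In this work, we allow the non-Lipschitz operator to occupy any position, and we assume strong monotonicity only of $A$ and only at the solution. Then $T$ need not be a contraction. Nevertheless, we show that $\|\bz^{k+1}-\bz^*\|^2\leq(1-\frac{\gamma}{54K})\|\bz^k-\bz^*\|^2$, where
\begin{equation}\label{K}
K:=K_1+K_2+K_3,\qquad K_1:=\frac{n(1+nL)^2}{\mu},\quad K_2:=\frac{n^2(1+nL)^2}{1-\gamma},\quad K_3:=\frac{nL}{\mu}K_2.
\end{equation}
For $n\geq3$, only the number $54$ can be improved. In settings (a) and (b), the sharp replacements for $K$ are $K_1+K_2$ and $K_1/n$, and we also find the exact leading constants as $\mu\to0$. The linear dependence on $\mu$ under our hypothesis appears to be new even for the Douglas--Rachford algorithm.

Section~\ref{s:prel} fixes notation and assumptions. Section~\ref{s:main} proves the main result (Theorem~\ref{main}) and a necessary and sufficient condition for a global linear rate. Section~\ref{s:tight} gives the matching lower bounds. Section~\ref{s:app} treats Example~\ref{ex:pd} and other resolvent splittings, and Section~\ref{s:concl} states what remains open.

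\section{Preliminaries}\label{s:prel}
Unless stated otherwise, $n\geq2$, $\gamma\in(0,1)$ and $L,\mu>0$. We write $\gra$, $\zer$ and $\Fix$ for the graph, zeros and fixed points of an operator, and $N_X$ for the normal cone to a set $X$. An operator $B$ is \emph{$\lambda$-monotone} if $\ip{u-v}{x-y}\geq\lambda\|x-y\|^2$ for all $(x,u),(y,v)\in\gra B$, and \emph{$\lambda$-strongly monotone} if also $\lambda>0$. A sequence converges \emph{$R$-linearly} if its distance to its limit is $O(r^k)$ for some $r<1$.

\begin{proposition}\label{facts}
Let $B$ be maximally monotone. Then $J_B$ is everywhere defined and nonexpansive. If $B'\colon\HH\to\HH$ is monotone and continuous, then $B'$ and $B+B'$ are maximally monotone. If $B$ is strongly monotone, then it has exactly one zero.
\end{proposition}
\begin{proof}
See \cite[Proposition~23.8 and Corollaries~20.28, 25.5 and 23.37]{BC}.
\end{proof}

The operators $A_i$ are always maximally monotone. Our two further hypotheses are as follows.

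\begin{assumption}\label{aL}
There is an index $m$ such that $A_i\colon\HH\to\HH$ is $L$-Lipschitz for every $i\neq m$.
\end{assumption}
\begin{assumption}\label{aS}
There is $x^*\in\zer A$ such that $\ip{v}{x-x^*}\geq\mu\|x-x^*\|^2$ for all $(x,v)\in\gra A$.
\end{assumption}

Assumption~\ref{aS} forces $\zer A=\{x^*\}$. By Proposition~\ref{facts}, it holds if Assumption~\ref{aL} holds and $A$ is $\mu$-strongly monotone. In particular, it holds in settings (a) and (b). We will also use the quantity
\begin{equation}\label{Sigma}
\Sigma:=\sum_{i=1}^{n-1}(1+i^2L^2)\geq n\Bigl(\frac12+\frac{n^2L^2}{8}\Bigr)\geq\frac{n(1+nL)^2}{10}.
\end{equation}

\section{Linear Convergence for a Strongly Monotone Sum}\label{s:main}
We first rewrite \eqref{T} in terms of points in the graphs of the operators.

\begin{lemma}\label{rep}
A point $\bx$ is the shadow of $\bz$ if and only if there are $a_i\in A_i(x_i)$ with
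\begin{equation}\label{rel}
z_i=x_i+\sum_{j\leq i}a_j\quad(i<n),\qquad \sum_{j=1}^na_j=x_1-x_n.
\end{equation}
The map $\bz\mapsto\bx$ is Lipschitz, and $\bz\mapsto x_1$ maps $\Fix T$ onto $\zer A$, bijectively under Assumption~\ref{aL}.
\end{lemma}
\begin{proof}
The relations \eqref{rel} say that $x_i+a_i$ is the argument of $J_{A_i}$ in \eqref{T} for each $i$, which proves the equivalence. The map $\bz\mapsto\bx$ is built from linear and nonexpansive maps. Finally, $\bz\in\Fix T$ means $x_1=\dots=x_n$. Fixed points therefore correspond to choices of $x$ and $a_i\in A_i(x)$ with $\sum_ia_i=0$. Under Assumption~\ref{aL}, $x$ determines the $a_i$.
\end{proof}

For a pair $(\bz,\bar\bz)$, put $\zeta=\bz-\bar\bz$, $\xi_i=x_i-\bar x_i$ and $\alpha_i=a_i-\bar a_i$. These differences also satisfy \eqref{rel}. Define
\begin{gather*}
R=\|\xi_m\|,\qquad V=\sum_{i=1}^{n-1}\|\xi_{i+1}-\xi_i\|,\qquad E=\sum_{i=1}^{n-1}\|\xi_{i+1}-\xi_i\|^2,\\
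P=2\sum_{i=1}^n\ip{\alpha_i}{\xi_i},\qquad D=(1-\gamma)E+\|\xi_1-\xi_n\|^2+P.
\end{gather*}
Each term of $P$ is nonnegative, $\|\xi_i-\xi_j\|\leq V$ and $V^2\leq nE$. The next lemma is the equality form of \cite[Lemma~4.3]{MT} and \cite[Lemma~3.2]{ST}. Its proof uses only the linear relations \eqref{rel}.

\begin{lemma}\label{energy}
For every pair $(\bz,\bar\bz)$, we have $\|T(\bz)-T(\bar\bz)\|^2=\|\zeta\|^2-\gamma D$.
\end{lemma}
\begin{proof}
With $d_i=\xi_{i+1}-\xi_i$, the left side is $\|\zeta\|^2+2\gamma\sum_{i<n}\ip{\zeta_i}{d_i}+\gamma^2E$. Moreover,
\begin{align*}
-2\sum_{i<n}\ip{\xi_i}{d_i}&=E+\|\xi_1\|^2-\|\xi_n\|^2,\\
-2\sum_{i<n}\sum_{j\leq i}\ip{\alpha_j}{d_i}&=2\sum_{j=1}^n\ip{\alpha_j}{\xi_j-\xi_n}=P-2\ip{\xi_1-\xi_n}{\xi_n}.
\end{align*}
Adding these gives $-2\sum_{i<n}\ip{\zeta_i}{d_i}=E+\|\xi_1-\xi_n\|^2+P$.
\end{proof}

\begin{lemma}\label{zbound}
Under Assumption~\ref{aL}, we have $\|\zeta_i-\xi_m\|\leq V+nL(R+V)$ for all $i<n$. Hence $\|\zeta\|^2\leq n(1+nL)^2(R+V)^2$.
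\end{lemma}
\begin{proof}
By \eqref{rel},
\[
\zeta_i-\xi_m=\begin{cases}(\xi_i-\xi_m)+\sum_{j\leq i}\alpha_j,&i<m,\\ (\xi_1-\xi_m)+(\xi_i-\xi_n)-\sum_{j>i}\alpha_j,&i\geq m.\end{cases}
\]
The bracketed terms have total norm at most $V$, because they involve disjoint sets of increments. The vector $\alpha_m$ does not occur, and $\|\alpha_j\|\leq L(R+V)$ for $j\neq m$.
\end{proof}

It remains to bound $R$ in terms of $D$. The obstacle is that Assumption~\ref{aS} evaluates all operators at one point, whereas the algorithm evaluates them at $n$ different points. The following lemma lets us move between points. Its last step adapts the proof of Glaeser's inequality~\cite{Gl} for nonnegative functions with Lipschitz gradient.

\begin{lemma}\label{glaeser}
Let $B\colon\HH\to\HH$ be monotone and $L$-Lipschitz with $B(0)=0$, and define
\[
\Phi(x)=2\int_0^1(1-\theta)\ip{B(\theta x)}{x}\,d\theta.
\]
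Then $0\leq\Phi(x)\leq\ip{B(x)}{x}$ and $\bigl|\sqrt{\Phi(x)}-\sqrt{\Phi(y)}\bigr|\leq3\sqrt L\,\|x-y\|$ for all $x,y\in\HH$.
\end{lemma}
\begin{proof}
The first claim holds because $\theta\mapsto\ip{B(\theta x)}{x}$ is nondecreasing and vanishes at $0$.

For the second, restrict $B$ to $\operatorname{span}\{x,y\}$ and compose it with the orthogonal projection onto this subspace. This preserves the hypotheses and the values of $\Phi$, so we may assume $\dim\HH<\infty$. Mollifying $B$ and subtracting the value at $0$ also preserves the hypotheses, and approximates $B$ uniformly. We may therefore assume that $B$ is smooth.

Let $G$ be the Jacobian of $B$ and $S=(G+G^\top)/2$. Then $0\preceq S\preceq L\Id$, so $\|Sv\|^2\leq L\ip{Sv}{v}$ for all $v$. Integration by parts gives
\begin{equation}\label{PhiS}
\Phi(x)=\int_0^1(1-\theta)^2\ip{S(\theta x)x}{x}\,d\theta.
\end{equation}
From the definition, $\nabla\Phi(x)=2\int_0^1(1-\theta)\bigl(B(\theta x)+\theta G(\theta x)^\top x\bigr)d\theta$. Substitute $G^\top=2S-G$, use $G(\theta x)x=\frac{d}{d\theta}B(\theta x)$, and integrate by parts. This yields $\nabla\Phi=U+Y$, where
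\[
U(x)=2\int_0^1(2-3\theta)B(\theta x)\,d\theta,\qquad Y(x)=4\int_0^1\theta(1-\theta)S(\theta x)x\,d\theta.
\]
The map $U$ is Lipschitz with constant $\ell:=2L\int_0^1\theta|2-3\theta|\,d\theta=16L/27$. By the Cauchy--Schwarz inequality and \eqref{PhiS}, we have $\|Y\|\leq b\sqrt\Phi$ with $b:=4\sqrt{L/3}$.

Fix $x$ and set $g=\|U(x)\|-b\sqrt{\Phi(x)}$. We claim that $g\leq\sqrt{2\ell\Phi(x)}$. We may suppose $g>0$. For $s\geq0$, the function $\varphi(s)=\Phi\bigl(x-sU(x)/\|U(x)\|\bigr)$ satisfies
\[
\varphi'(s)\leq-g+\ell s+b\bigl(\sqrt{\varphi(s)}-\sqrt{\varphi(0)}\bigr).
\]
In particular $\varphi'(0)<0$. If $\varphi$ first returned to the value $\varphi(0)$ at some $s_0\in(0,g/\ell]$, then $\varphi'<0$ on $(0,s_0)$, which is impossible. Thus $\varphi\leq\varphi(0)$ and $\varphi'(s)\leq-g+\ell s$ on $[0,g/\ell]$. Hence $0\leq\varphi(g/\ell)\leq\Phi(x)-g^2/(2\ell)$, proving the claim.

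Consequently $\|\nabla\Phi\|\leq(2b+\sqrt{2\ell})\sqrt\Phi\leq6\sqrt{L\Phi}$. So $\sqrt{\Phi+\epsilon}$ is $3\sqrt L$-Lipschitz for every $\epsilon>0$, and we let $\epsilon\to0$.
\end{proof}

We can now make use of the strong monotonicity of the sum. For gradients, an inequality of the following kind is proved in \cite[Appendix~A]{EXTRA} by Lipschitz perturbation. That argument would give a coefficient of order $nL^2/\mu$ in place of $54L$, and hence a rate that is quadratic in $\mu$.

\begin{lemma}\label{decouple}
Suppose Assumptions~\ref{aL} and~\ref{aS} hold, and let $a_i^*\in A_i(x^*)$ satisfy $\sum_ia_i^*=0$. Then, for arbitrary $(x_i,a_i)\in\gra A_i$,
\[
\mu\|x_m-x^*\|^2\leq6\sum_{i=1}^n\ip{a_i-a_i^*}{x_i-x^*}+54L\sum_{i=1}^n\|x_i-x_m\|^2.
\]
\end{lemma}
\begin{proof}
Replacing $A_i$ by $A_i(x^*+\cdot)-a_i^*$, we may assume that $x^*=0$ and $a_i^*=0$. Write $(x,a)=(x_m,a_m)$ and $B=\sum_{i\neq m}A_i$. We first show that
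\begin{equation}\label{ray}
\mu\theta\|x\|^2\leq\ip ax+\ip{B(\theta x)}{x}\qquad\forall\theta\in(0,1).
\end{equation}
Since $\theta x$ need not lie in the domain of $A_m$, take $\lambda>0$ and put $y=J_{\lambda A_m}(\theta x)$ and $u=(\theta x-y)/\lambda\in A_m(y)$. Monotonicity gives
\[
0\leq\ip{a-u}{(1-\theta)x+\lambda u}\leq(1-\theta)\ip{a-u}{x}+\lambda\|a\|^2/4,
\]
and therefore
\[
\ip uy+\lambda\|u\|^2=\theta\ip ux\leq\theta\ip ax+\frac{\lambda\theta\|a\|^2}{4(1-\theta)}.
\]
As $\ip uy\geq0$, the quantity $\lambda\|u\|^2$ stays bounded when $\lambda\to0$. Hence $y\to\theta x$, and $\limsup\ip uy\leq\theta\ip ax$. Passing to the limit in $\mu\|y\|^2\leq\ip{u+B(y)}{y}$ and dividing by $\theta$ proves \eqref{ray}.

For $i\neq m$, let $\Phi_i$ be the function that Lemma~\ref{glaeser} associates with $A_i$. Integrating \eqref{ray} against $2(1-\theta)\,d\theta$ gives
\[
\frac\mu3\|x_m\|^2\leq\ip{a_m}{x_m}+\sum_{i\neq m}\Phi_i(x_m).
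\]
By Lemma~\ref{glaeser}, $\Phi_i(x_m)\leq2\ip{a_i}{x_i}+18L\|x_i-x_m\|^2$, and the result follows.
\end{proof}

The main theorem combines these lemmas.

\begin{theorem}\label{main}
Suppose Assumptions~\ref{aL} and~\ref{aS} hold. Then $T$ has a unique fixed point $\bz^*$, and the following hold for every $\bz^0\in\HH^{n-1}$.
\begin{enumerate}[(i)]
\item With $K$ as in \eqref{K}, $\ \|\bz^{k+1}-\bz^*\|^2\leq\bigl(1-\frac{\gamma}{54K}\bigr)\|\bz^k-\bz^*\|^2$.
\item The shadows $\bx^k$ converge $R$-linearly to $(x^*,\dots,x^*)$.
\item If the stepsize $t=1/(2nL)$ is used and $\bz^*$ is the corresponding fixed point, then
\[
\|\bz^k-\bz^*\|^2\leq\Bigl(1+\frac{2n^3}{\gamma(1-\gamma)^2}\Bigr)\Biggl(1-\frac{\gamma}{4500\,n^2\bigl(\frac L\mu+\frac1{1-\gamma}\bigr)}\Biggr)^{k}\|\bz^0-\bz^*\|^2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{rep} gives existence and uniqueness of $\bz^*$, and shows that (i) implies (ii).

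(i): Consider a pair $(\bz,\bz^*)$. Since $\sum_i\|x_i-x_m\|^2\leq\sum_i|i-m|E\leq n^2E/2$, Lemma~\ref{decouple} gives $\mu R^2\leq3P+27n^2LE$. By Lemma~\ref{zbound} and $(R+V)^2\leq2R^2+2nE$,
\begin{equation}\label{key}
\|\bz-\bz^*\|^2\leq2n(1+nL)^2\Bigl[\frac{3P}{\mu}+\Bigl(1+\frac{27nL}{\mu}\Bigr)nE\Bigr].
\end{equation}
As $P\leq D$ and $(1-\gamma)E\leq D$, the right side is at most $54KD$. Now apply Lemma~\ref{energy}.

(iii): The operators $tA_i$ satisfy the assumptions with constants $tL=1/(2n)$ and $t\mu$. Let $E_k$ and $D_k$ belong to the pair $(\bz^k,\bz^*)$, and let primed quantities belong to $(\bz^{k+1},\bz^k)$. Then $\|\zeta'\|^2=\gamma^2E_k$, so Lemma~\ref{energy} gives
\begin{equation}\label{second}
0\leq(1-\gamma)E'\leq D'=\gamma(E_k-E_{k+1}).
\end{equation}
The mean of the components of $\zeta'$ is $w=\gamma(x_n^k-x_1^k)/(n-1)$, and so $\|w\|^2\leq\gamma^2D_k/(n-1)^2$. Lemma~\ref{zbound} gives $\|\zeta_i'-\xi_m'\|\leq(R'+3V')/2$. Averaging over $i$ yields $R'\leq\|w\|+(R'+3V')/2$, that is, $R'\leq2\|w\|+3V'$. Hence $\|\zeta_i'\|\leq\frac32(R'+V')\leq3\|w\|+6V'$, and
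\begin{equation}\label{third}
\gamma^2E_k=\|\zeta'\|^2\leq\frac{18\gamma^2}{n-1}D_k+72n^2E'.
\end{equation}
Define
\[
\Lambda_k=\|\bz^k-\bz^*\|^2+\frac{2n^3}{1-\gamma}E_k,\qquad
\delta_k=\frac{\Lambda_k-\Lambda_{k+1}}{\gamma}=D_k+\frac{2n^3(E_k-E_{k+1})}{\gamma(1-\gamma)}.
\]
By \eqref{second} and \eqref{third}, we have $D_k\leq\delta_k$ and $nE_k\leq36\delta_k$. Using \eqref{key} for the operators $tA_i$, we obtain
\[
\Lambda_k\leq\Bigl[\frac{9n}{2}\Bigl(\frac{489}{t\mu}+36\Bigr)+\frac{72n^2}{1-\gamma}\Bigr]\delta_k\leq4500\,n^2\Bigl(\frac L\mu+\frac1{1-\gamma}\Bigr)\delta_k.
\]
Thus $\Lambda_k$ decays with the stated ratio. Finally, $\gamma(1-\gamma)E_0\leq\gamma D_0\leq\|\bz^0-\bz^*\|^2$ gives the required bound on $\Lambda_0$.
\end{proof}

\begin{remark}
If $n=2$, then $D=(2-\gamma)E+P$, and Lemma~\ref{energy} and \eqref{key} remain valid for $\gamma=1$. Under Assumptions~\ref{aL} and~\ref{aS} with $\mu\leq L$, the classical Douglas--Rachford algorithm with stepsize $1/L$ therefore satisfies $\|z^{k+1}-z^*\|^2\leq(1-\frac{\mu}{4000L})\|z^k-z^*\|^2$.
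\end{remark}

\begin{remark}
The first example below shows that $T$ need not be a contraction in Theorem~\ref{main}. The second shows that two non-Lipschitz operators cannot be allowed, even if every operator is strongly monotone.
\begin{enumerate}[(i)]
\item On $\R$, let $A_1(x)=\min\{x,1\}$ and $A_2(x)=\max\{x-1,0\}$, so that $A=\Id$. For $z\in[2,3]$, we have $x_1=z-1$, $x_2=z-2$ and $T(z)=z-\gamma$.
\item Fix $p\neq q$. On $\ell^2$, let $A_p=A_q=\operatorname{diag}(1,2,3,\dots)$ with its natural domain, and let $A_i=\Id$ otherwise. Then $\Fix T=\{0\}$, and $T$ acts on the $j$th coordinates by a square matrix $T_j$ of order $n-1$. As $j\to\infty$, $T_j$ tends to the matrix for the scalar problem with $A_p=A_q=N_{\{0\}}$. This matrix has a nonzero fixed point: in \eqref{rel}, take $\bx=0$, $a_p=-a_q=1$ and all other $a_i=0$. So the spectral radii satisfy $\sup_j\rho(T_j)\geq1$. Choose real vectors $v_j$ with $\|v_j\|=2^{-j}$ and $\limsup_k\|T_j^kv_j\|^{1/k}=\rho(T_j)$. For $\bz^0=(v_j)_j$, we get $\limsup_k\|\bz^k\|^{1/k}\geq1$, so convergence is not $R$-linear.
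\end{enumerate}
\end{remark}

When the strong monotonicity comes from individual operators, $T$ is a contraction and the term $K_3$ disappears.

\begin{proposition}\label{contr}
Suppose Assumption~\ref{aL} holds and each $A_i$ is $\mu_i$-monotone, where $\mu_i\geq0$ and $\bar\mu:=\sum_i\mu_i>0$. Then $\|T(\bz)-T(\bar\bz)\|^2\leq(1-\gamma/\Gamma)\|\bz-\bar\bz\|^2$ for all $\bz,\bar\bz$, where one may take
\begin{enumerate}[(i)]
\item $\Gamma=8n(1+nL)^2\bigl(\frac1{\bar\mu}+\frac n{1-\gamma}\bigr)$ for any $m$;
\item $\Gamma=\Sigma\cdot\bigl(\frac1{2\bar\mu}+\frac{3n}{1-\gamma}\bigr)$ if $m=n$;
\item $\Gamma=(1+nL)^2/(2\mu)$ in setting (b).
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{energy}, it suffices to prove $\|\zeta\|^2\leq\Gamma D$. Let $r=\min_i\|\xi_i\|$. Then $2\bar\mu r^2\leq P$ and $\|\xi_i\|\leq r+V$ for all $i$.

(i): Use Lemma~\ref{zbound} and $(R+V)^2\leq(r+2V)^2\leq P/\bar\mu+8nE$.

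(ii): Expand $\|\xi_i+\sum_{j\leq i}\alpha_j\|^2$ and write $\ip{\alpha_j}{\xi_i}=\ip{\alpha_j}{\xi_j}+\ip{\alpha_j}{\xi_i-\xi_j}$. Since $2iL\leq1+i^2L^2$,
\[
\|\zeta_i\|^2\leq(1+i^2L^2)(r+V)^2+P+2iL(r+V)V\leq(1+i^2L^2)\bigl[(r+\tfrac32V)^2+P\bigr].
\]
The Cauchy--Schwarz inequality gives $(r+\frac32V)^2\leq\bigl(\frac1{2\bar\mu}+\frac{9n}{4(1-\gamma)}\bigr)D$, and $P\leq D\leq\frac{3n}{4(1-\gamma)}D$. Now sum over $i$.

(iii): By \eqref{rel}, $\|\zeta\|^2\leq(1+nL)^2\sum_{i<n}\|\xi_i\|^2\leq(1+nL)^2P/(2\mu)$.
\end{proof}

If the size of the rate is not of concern, Assumption~\ref{aS} can be weakened to a condition that is also necessary and permits multiple solutions. The equivalence of linear rates with error bounds for $\Id-T$ is well known; see, for example, \cite[Section~4]{AZ}. The condition below involves only $A$.

\begin{theorem}\label{iff}
Suppose Assumption~\ref{aL} holds and $\zer A\neq\emptyset$, and let $F=\Fix T$. The following are equivalent.
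\begin{enumerate}[(i)]
\item There is $\kappa>0$ such that $\dist(x,\zer A)\leq\kappa\|v\|$ for all $(x,v)\in\gra A$.
\item There is $\beta\in[0,1)$ such that $\dist(T(\bz),F)\leq\beta\dist(\bz,F)$ for all $\bz$.
\end{enumerate}
In this case, $\bz^k$ converges $R$-linearly to a point of $F$, and $\bx^k$ converges $R$-linearly to $(x,\dots,x)$ for some $x\in\zer A$.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): For pairs $(\bz,\bar\bz)$ with $\bar\bz\in F$, the quantities $V$ and $E$ do not depend on $\bar\bz$. By \eqref{rel}, the vector $v=a_m+\sum_{i\neq m}A_i(x_m)\in A(x_m)$ satisfies $\|v\|\leq(1+nL)V$. Taking the infimum over $\bar\bz\in F$ in Lemmas~\ref{zbound} and~\ref{energy} gives
\[
\dist(\bz,F)^2\leq n^2(1+nL)^2\bigl(1+\kappa(1+nL)\bigr)^2E,\qquad \dist(T(\bz),F)^2\leq\dist(\bz,F)^2-\gamma(1-\gamma)E.
\]
Together these imply (ii).

(ii)$\Rightarrow$(i): Let $v=\sum_ia_i$ with $a_i\in A_i(x)$, and set $z_i=x+\sum_{j\leq i}a_j$. Then $x_1=\dots=x_{n-1}=x=J_{A_n}(x+a_n)$ and $x_n=J_{A_n}(x+a_n-v)$. Hence $\|T(\bz)-\bz\|\leq\gamma\|v\|$. By Lemma~\ref{rep}, nonexpansiveness of $J_{A_1}$ and (ii),
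\[
\dist(x,\zer A)\leq\dist(\bz,F)\leq\frac{\|T(\bz)-\bz\|}{1-\beta}\leq\frac{\gamma\|v\|}{1-\beta}.
\]
The last assertion follows from $\|\bz^{k+1}-\bz^k\|\leq2\dist(\bz^k,F)\leq2\beta^k\dist(\bz^0,F)$ and Lemma~\ref{rep}.
\end{proof}

\section{Tightness of the Convergence Rates}\label{s:tight}
Fix $n,\gamma,L,\mu$. Let $\mathcal C_a$ and $\mathcal C_b$ be the classes of problems, on arbitrary Hilbert spaces, in settings (a) and (b). For $\mathcal C_b$ we assume $\mu\leq L$. Let $\mathcal C_s\supseteq\mathcal C_a$ be the class in which Assumption~\ref{aL} holds and $A$ is $\mu$-strongly monotone. For $\star\in\{a,b,s\}$, define the worst-case gap
\[
g_\star:=1-\sup_{\mathcal C_\star}\ \sup_{\bz\neq\bz^*}\frac{\|T(\bz)-\bz^*\|^2}{\|\bz-\bz^*\|^2}.
\]
We write $p\asymp q$ if $p/q$ lies between two positive absolute constants.

\begin{theorem}\label{tight}
For $n\geq3$,
\[
g_s\asymp\frac{\gamma}{K_1+K_2+K_3},\qquad g_a\asymp\frac{\gamma}{K_1+K_2},\qquad g_b\asymp\frac{\gamma\mu}{(1+nL)^2}.
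\]
Moreover, for fixed $n\geq2$, $\gamma$ and $L$, we have $g_a\sim2\gamma\mu/\Sigma$ and $g_b\sim2\gamma(n-1)\mu/\Sigma$ as $\mu\to0$.
\end{theorem}
\begin{proof}
All lower bounds on the gaps follow from Theorem~\ref{main}(i) and Proposition~\ref{contr}. For the upper bounds, we give four problems on $\R^3$ with $0\in A_i(0)$, so that $\bz^*=0$. In each, we specify $\bx$, put $a_i=A_i(x_i)$ for $i<n$, and define $a_n$ and $\bz$ by \eqref{rel}. Provided $a_n\in A_n(x_n)$, Lemmas~\ref{rep} and~\ref{energy} show that the gap is at most $\gamma D/\|\bz\|^2$. Let $Q$ be the skew matrix with $Qe_1=e_3$, $Qe_2=0$ and $Qe_3=-e_1$.

\emph{The term $K_1$.} Take $A_i=LQ$ and $x_i=(1+\mu)e_1$ for $i<n$, with $A_n=\mu\Id+N_{\R e_1}$ and $x_n=e_1$. Then $a_n\in\mu e_1+\R e_3\subseteq A_n(x_n)$. Also $D=(2-\gamma)\mu^2+2\mu$ and $\|\bz\|^2=(1+\mu)^2\Sigma$. By \eqref{Sigma},
\[
g_s\leq g_a\leq2\gamma\mu/\Sigma\leq20\gamma/K_1.
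\]

\emph{The term $K_2$.} Let $n\geq3$ and $h_i=\min\{i-1,n-i\}$. Then $\eta:=\sum_ih_i=\lfloor(n-1)^2/4\rfloor\geq n^2/9$. By symmetry, $\sum_{i<n}\sum_{j\leq i}h_j=(n-1)\eta/2\geq n\eta/3$. Take $A_i=LQ$ for $i<n$, $A_n=N_{\{0\}}$, and $x_i=h_ie_1$ for all $i$. This problem is in $\mathcal C_a$, and $A_n(x_n)=\R^3$. We have $D\leq(1-\gamma)n$ and, by the Cauchy--Schwarz inequality,
\[
\|\bz\|^2=\sum_{i<n}h_i^2+L^2\sum_{i<n}\Bigl(\sum_{j\leq i}h_j\Bigr)^2\geq\frac{\eta^2}{n}\Bigl(1+\frac{n^2L^2}{9}\Bigr)\geq\frac{n^3(1+nL)^2}{810}.
\]
Thus $g_s\leq g_a\leq810\gamma/K_2$.

\emph{The term $K_3$.} If $\mu>nL/81$, then $K_3<81K_2$ and the previous problem suffices. Otherwise, define $\delta>0$ by
\[
\delta^2=\frac{4\mu}{L\sum_ih_i^2}\leq\frac{324\mu}{n^3L}.
\]
Since $h_i\leq n/2$, we have $\delta h_i\leq1$. With $v_i=e_2-\delta h_ie_1$, take
\[
A_i=\tfrac L2Q+\tfrac L4v_iv_i^\top\quad(i<n),\qquad A_n=N_{\R e_1},\qquad x_i=e_1+\delta h_ie_2\quad(i\leq n).
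\]
For $i<n$, the operator $A_i$ is monotone and $L$-Lipschitz. The sum has domain $\R e_1$ and is strongly monotone with modulus $\frac L4\delta^2\sum_ih_i^2=\mu$. As $v_i\perp x_i$ and $x_1=x_n=e_1$, we get $a_i=\frac L2e_3$ for $i<n$ and $a_n\in\R e_3\subseteq A_n(x_n)$. Hence $D\leq(1-\gamma)n\delta^2$ and $\|\bz\|^2\geq\Sigma/4$, which gives $g_s\leq12960\gamma/K_3$.

\emph{The class $\mathcal C_b$.} Let $\bar\mu=(n-1)\mu$. Take $A_i=\mu\Id+\sqrt{L^2-\mu^2}\,Q$ and $x_i=e_1$ for $i<n$, with $A_n=N_{\R_+e_1}$ and $x_n=\max\{1-\bar\mu,0\}e_1$. Then $a_n\in\min\{1-\bar\mu,0\}e_1+\R e_3\subseteq A_n(x_n)$. Also $D=(2-\gamma)\min\{1,\bar\mu\}^2+2\bar\mu$ and $\|\bz\|^2\geq\Sigma$. Therefore
\[
g_b\leq\frac{2\gamma\bar\mu(1+\min\{1,\bar\mu\})}{\Sigma}\leq\frac{40\gamma\mu}{(1+nL)^2}.\qedhere
\]
\end{proof}

Theorem~\ref{tight} concerns a single step. The next result gives entire slow trajectories. It shows that the leading constant for $\mathcal C_a$ is also exact for the asymptotic rate, and that Theorem~\ref{main}(iii) has the optimal order when $\mu/L$ is small.

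\begin{theorem}\label{slow}
\begin{enumerate}[(i)]
\item Suppose $\nu:=\mu/(1+nL)\leq1/50$, and let $\sigma=(1+50\nu)\mu/\Sigma$. There is a linear problem on $\R^2$ in $\mathcal C_a$, with $\bz^*=0$, and a point $\bz^0\neq0$ such that $\bz^k=(1-\gamma\sigma)^k\bz^0$ for all $k$.
\item Suppose $\mu\leq nL/50$. For every stepsize $t>0$ and every $\gamma\in(0,1)$, there is a problem in $\mathcal C_a$ and a point $\bz^0\neq\bz^*$ such that $\|\bz^k-\bz^*\|\geq\bigl(1-\frac{5\mu}{n^2L}\bigr)^k\|\bz^0-\bz^*\|$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Identify $\R^2$ with $\mathbb C$, and let $A_j$ be multiplication by $\mathrm iL$ for $j<n$. Starting from $x_1=1$, define
\[
a_j=\mathrm iLx_j,\qquad z_j=x_j+\sum_{l\leq j}a_l,\qquad x_{j+1}=x_j-\sigma z_j\qquad(j=1,\dots,n-1),
\]
and define $a_n$ by \eqref{rel}. Note that $z_1\neq0$, $E=\sigma^2\|\bz\|^2$ and $V^2\leq(n-1)\sigma^2\|\bz\|^2$. The last identity in the proof of Lemma~\ref{energy} gives
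\[
2\ip{a_n}{x_n}=(2\sigma-\sigma^2)\|\bz\|^2-|x_1-x_n|^2\geq(2\sigma-n\sigma^2)\|\bz\|^2.
\]
Next, $|z_j-(1+\mathrm ijL)x_n|\leq(1+jL)V$. By the triangle inequality in $\mathbb C^{n-1}$,
\[
\sqrt\Sigma\,|x_n|\leq\|\bz\|+\sqrt{2\Sigma}\,V\leq\bigl(1+\sigma\sqrt{2n\Sigma}\bigr)\|\bz\|.
\]
From $\sigma\leq2\mu/\Sigma$ and \eqref{Sigma}, we get $n\sigma^2/2\leq20\nu\mu/\Sigma$ and $\sigma\sqrt{2n\Sigma}\leq9\nu$. Consequently
\[
\ip{a_n}{x_n}\geq(1+30\nu)\frac\mu\Sigma\|\bz\|^2\geq(1+9\nu)^2\frac\mu\Sigma\|\bz\|^2\geq\mu|x_n|^2.
\]
The first inequality shows that $x_n\neq0$. Let $A_n$ be multiplication by $a_n/x_n$, which is $\mu$-strongly monotone. By Lemma~\ref{rep}, $T(\bz)=(1-\gamma\sigma)\bz$. Since $T$ is linear, we may take $\bz^0=\bz$.

(ii): Apply (i) with $tL$ and $t\mu$ in place of $L$ and $\mu$, and divide the resulting operators by $t$. Here $\nu\leq\mu/(nL)\leq1/50$, and \eqref{Sigma} gives $\sigma\leq20t\mu/(n(1+ntL)^2)\leq5\mu/(n^2L)$.
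\end{proof}

In particular, let $\mu\leq L/25$ and $\varepsilon\leq1/n$. With $t$ and $\gamma$ chosen optimally for the class, the worst-case number of iterations needed to reduce $\|\bz^k-\bz^*\|$ by the factor $\varepsilon$ is $\Theta(n^2(L/\mu)\log(1/\varepsilon))$ on both $\mathcal C_a$ and $\mathcal C_s$. This order is attained by $t=1/(2nL)$ and $\gamma=1/2$, which do not require knowledge of $\mu$. So weakening (a) to strong monotonicity of the sum costs only a constant factor.

\section{Linear Convergence of a Primal-Dual Algorithm and Other Splittings}\label{s:app}
For the operators of Example~\ref{ex:pd}, iteration \eqref{T} is \cite[Algorithm~1]{ST}. Its analysis there requires the particular functions $f_n$ and $g_n^*$ to be strongly convex.

\begin{corollary}
In Example~\ref{ex:pd}, suppose that $f_i$ and $g_i^*$ are real-valued with Lipschitz gradients for all but at most one index $i$. Suppose also that $\sum_if_i$ and $\sum_ig_i^*$ are strongly convex. Then each component $x_i^k=(u_i^k,v_i^k)$ of the shadow converges $R$-linearly to the unique saddle point of \eqref{saddle}.
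\end{corollary}
\begin{proof}
The operator $A_1$ is skew and $\|C\|$-Lipschitz, so Assumption~\ref{aL} holds. Since all but one of the summands are real-valued and differentiable, $A=A_1+\partial(\sum_if_i)\times\partial(\sum_ig_i^*)$. This operator is strongly monotone, and its zeros are the saddle points of \eqref{saddle}. Now apply Theorem~\ref{main}.
\end{proof}

Lemma~\ref{decouple} does not refer to any algorithm, so it also applies to matrix-parametrized splittings of the kind introduced in \cite{Tam,BCN}. Let $M\in\R^{(n-1)\times n}$ have kernel $\R\mathbf 1$. Let $W\in\R^{n\times n}$ be lower triangular with positive diagonal, $\mathbf 1^\top W\mathbf 1=0$ and $W+W^\top\succeq M^\top M$. With $\mathbf A=A_1\times\dots\times A_n$, consider
\begin{equation}\label{general}
\bx^k=(W+\mathbf A)^{-1}(-M^\top\bz^k),\qquad\bz^{k+1}=\bz^k+\gamma M\bx^k.
\end{equation}
By forward substitution, $\bx^k$ is a Lipschitz function of $\bz^k$, computed with one scaled resolvent of each $A_i$.

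\begin{theorem}\label{other}
Under Assumptions~\ref{aL} and~\ref{aS}, iteration \eqref{general} has a fixed point $\bz^*$ with shadow $(x^*,\dots,x^*)$, and
\[
\|\bz^{k+1}-\bz^*\|^2\leq\Bigl(1-\frac{c\,\gamma(1-\gamma)\mu}{(1+L)^2(1+L+\mu)}\Bigr)\|\bz^k-\bz^*\|^2,
\]
where $c>0$ depends only on $M$ and $W$.
\end{theorem}
\begin{proof}
The components of $W(x^*,\dots,x^*)+(a_1^*,\dots,a_n^*)$ sum to zero, so this vector equals $-M^\top\bz^*$ for some $\bz^*$, which is a fixed point. The differences for the pair $(\bz^k,\bz^*)$ now satisfy $-M^\top\zeta=W\xi+\alpha$. Hence
\[
\|\zeta\|^2-\|\bz^{k+1}-\bz^*\|^2=2\gamma\ip{W\xi+\alpha}{\xi}-\gamma^2\|M\xi\|^2\geq\gamma(1-\gamma)\bigl(P+\|M\xi\|^2\bigr).
\]
Below, $c_1,c_2,c_3$ depend only on $M$ and $W$. The components of $W\xi+\alpha$ sum to zero, which expresses $\alpha_m$ through $\xi$ and the other $\alpha_i$. As $M^\top$ is injective, $\|\zeta\|\leq c_1(1+L)\|\xi\|$. As $\ker M=\R\mathbf 1$, we have $\sum_i\|\xi_i-\xi_m\|^2\leq c_2\|M\xi\|^2$. Lemma~\ref{decouple} then gives $\mu\|\xi\|^2\leq c_3(1+L+\mu)(P+\|M\xi\|^2)$. Combining these estimates proves the claim.
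\end{proof}

\begin{remark}
Theorem~\ref{other} covers the product-space Douglas--Rachford algorithm, to which the usual two-operator results do not apply (see \cite[Section~1]{ST}). Append $A_{n+1}=0$ and take $\gamma=1/2$. For $i\leq n$, let $(M\bx)_i=\sqrt2(x_{n+1}-x_i)$ and $(W\bx)_i=x_i$, and let $(W\bx)_{n+1}=nx_{n+1}-2\sum_{i\leq n}x_i$. Then $W+W^\top=M^\top M$. In the variable $\mathbf w=\sqrt2\,\bz$, iteration \eqref{general} becomes
\[
x_i=J_{A_i}(w_i),\qquad x_{n+1}=\frac1n\sum_{i\leq n}(2x_i-w_i),\qquad w_i^+=w_i+x_{n+1}-x_i.
\]
\end{remark}

\section{Conclusions}\label{s:concl}
When all but one of the operators are Lipschitz, resolvent splitting with minimal lifting has a global linear rate exactly when the sum satisfies an error bound. When the sum is strongly monotone, we found the worst-case one-step gap for $n\geq3$, and the optimally tuned complexity for small $\mu/L$, up to absolute constants. For the two settings of \cite{ST}, we also found the exact leading constants as $\mu\to0$.

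We have not optimized the absolute constants, and an exact formula for the worst-case factor at all parameter values remains open for $n\geq3$. It would also be useful to know the best constant in Lemma~\ref{glaeser}, and which matrices in \eqref{general} give the best dependence on $n$.

\end{document}
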